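\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\bm x}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of the Error Bounds for\\ Multi-Relational Network Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Wang, Tang and Liu on maximum likelihood recovery of a partially observed multi-relational network.
Its two tail bounds and its risk bound all follow from one exponential moment inequality, which we obtain by shrinking the parameter space towards a maximizer and comparing volumes.
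No covering number, variance estimate or Bennett-type inequality is needed.
The argument halves the constant in the risk bound, and it also applies to penalized and sparse estimators.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-relational network (MRN), two entities may be joined by directed edges of several types. The standard example is a knowledge base, where each edge records a fact. A common model gives every entity and every relation a latent vector, and takes the log odds of an edge to be a known function of the three vectors involved. It descends from the latent space model of \citet{hoff2002}, and it accommodates both translation scores \citep{bordes2013} and bilinear scores \citep{yang2015}.

\citet{wang2020} analyzed the maximum likelihood estimator (MLE) in this model for an arbitrary Lipschitz score function. Suppose that there are $m$ parameters, that $n$ edges are observed on average, and that scores are bounded by $C$. Their main result, Theorem~1 of that paper, gives two exponential tail bounds for the average Kullback--Leibler (KL) loss and the asymptotic risk bound $10C\frac mn\log\frac nm$. Their proof first bounds the variance of a log-likelihood ratio by a calculus lemma. It applies Bennett's inequality to that ratio, and again to the number of observed edges. It then takes a union bound over a covering of the parameter space, tunes two auxiliary parameters separately for each of the three conclusions, and integrates the tail. We know of no later proof of this theorem.

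General likelihood theory offers another route, through the square root of the likelihood ratio. For countable models this gives short proofs of Hellinger-type bounds \citep{barron1991,zhang2006,brinda2018}. For the MLE over a continuum, one adds a discretization and an estimate of its size, in the form of brackets \citep{wong1995}, partitions \citep{grunwald2017} or local coverings \citep{golubev2009}. One then converts Hellinger loss to KL loss by an inequality for bounded likelihood ratios \citep{birge1998,sason2016,kaji2026}. Of these works, \citet{golubev2009} is closest to ours in form. They bound an exponential moment of the maximum of a compensated log-likelihood ratio by an integral over the parameter space and a local entropy term.

Our proof keeps the square root and dispenses with discretization. A convex parameter space contains a copy of itself shrunk by a factor $\epsilon$ towards any of its points, and that copy carries a fraction $\epsilon^m$ of the volume. Hence the maximum of a slowly varying positive function is not much larger than $\epsilon^{-m}$ times its average, and averages commute with expectations. This device is borrowed from the analysis of universal portfolios by \citet{blum1999}; see also \citet{hazan2007}. Two further observations complete the proof. The random number of observations can be absorbed into the product of edgewise expectations, so it needs no separate treatment. The passage from Hellinger to KL loss, with the required constant, follows from one identity for $\tanh$. What we contribute is this combination, which proves the whole theorem from first principles in about a page.

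Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the bounds and their extensions, and Section~\ref{sec:discussion} comments on their scope. The proofs are in the Appendix. They use none of the results cited above.

\section{Problem setup}\label{sec:model}

The setting and the symbols are those of \citet{wang2020}.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $\sigma(u)=e^u/(1+e^u)$ and
$D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.
The norm $\|\cdot\|$ is Euclidean. The relation $a_N\lesssim b_N$ means $a_N\le b_N+o(|b_N|)$. This is $\limsup a_N/b_N\le1$ for positive sequences and $\liminf a_N/b_N\ge1$ for negative ones, so no constant factor is hidden. We set $\log0=-\infty$.

\subsection{Model}
With $N$ entities and $K$ relations, the possible edges form the set $\Lambda=[N]^2\times[K]$. Entity $i$ has a vector $\bm\theta_i\in\cE\subset\mathbb R^{d_E}$, and relation $k$ has a vector $\bm w_k\in\cR\subset\mathbb R^{d_R}$. Together they form the parameter
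\[
\x=(\bm\theta_1,\dots,\bm\theta_N,\bm w_1,\dots,\bm w_K)\in\Theta=\cE^N\times\cR^K\subset\mathbb R^m,\qquad m=Nd_E+Kd_R .
\]
For $\lambda=(i,j,k)$ put $\x_\lambda=(\bm\theta_i,\bm\theta_j,\bm w_k)$. A score function $\phi:\cE^2\times\cR\to\mathbb R$ determines the edge probabilities $M_\lambda(\x)=\sigma(\phi(\x_\lambda))$. The corresponding Bernoulli mass functions are
\begin{equation}\label{eq:pmf}
p_\lambda(y;\x)=\sigma\big((2y-1)\phi(\x_\lambda)\big),\qquad y\in\{0,1\}.
\end{equation}
The edge indicators $Y_\lambda$ are independent with laws $p_\lambda(\cdot\,;\x^*)$, where $\x^*$ is the true parameter, and we write $M^*=M(\x^*)$. Each $\lambda$ enters the observed set $\cS$ with probability $\gamma\in(0,1]$, independently of the other edges and of $Y$. Let $n=\gamma|\Lambda|=\gamma N^2K$.

\subsection{Estimation}
The log-likelihood is $l(\x)=\sum_{\lambda\in\cS}\log p_\lambda(Y_\lambda;\x)$, and the MLE is
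\begin{equation}\label{eq:mle}
\hat M=M(\hat\x),\qquad \hat\x\in\argmax_{\x\in\Theta}l(\x).
\end{equation}
Ties may be broken in any way. The data take finitely many values, so no question of measurability arises.

\subsection{Evaluation criteria}
The loss at $\x$ is the average KL divergence
\begin{equation}\label{eq:loss}
L(\x)=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}D\big(M^*_\lambda\|M_\lambda(\x)\big)
=\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}\sum_{y=0}^1p_\lambda(y;\x^*)\log\frac{p_\lambda(y;\x^*)}{p_\lambda(y;\x)} .
\end{equation}
For an estimator we also write $L(\hat M,M^*)=L(\hat\x)$.

\section{Main Results}\label{sec:main}

We treat the MLE in Section~\ref{sec:upper} and two of its variants in Section~\ref{sec:ext}.

\subsection{Upper bounds}\label{sec:upper}

The hypotheses are the same as in \citet{wang2020}.

\begin{assumption}\label{a:ball}
The sets $\cE$ and $\cR$ are closed Euclidean balls of radius $U$, and $\x^*\in\Theta$.
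\end{assumption}

\begin{assumption}\label{a:lip}
For all $\bm u,\bm v\in\cE^2\times\cR$, we have $|\phi(\bm u)-\phi(\bm v)|\le\alpha\|\bm u-\bm v\|$.
\end{assumption}

As in that paper, $C$ is a bound for $|\phi|$ with $C\ge2$. The first lemma will be applied to the log-likelihood ratio of a single edge.

\begin{lemma}\label{lem:edge}
Let $C\ge2$. If a random variable $Z$ satisfies $|Z|\le C$ and $E[e^Z]=1$, then
\[
E[e^{Z/2}]\le1+\frac{E[Z]}{5C}.
\]
\end{lemma}

The second lemma controls all parameter values at once. Define
\[
G(\x)=\exp\left\{\frac{l(\x)-l(\x^*)}2+\frac{nL(\x)}{5C}\right\},
\qquad
B(d)=d\left(\log\frac nd+\log(1+4\alpha U)+2\right).
\]

\begin{lemma}\label{lem:max}
Let Assumptions~\ref{a:ball} and~\ref{a:lip} hold, and let $0<d\le n$. For every nonempty compact convex set $T\subseteq\Theta$ of dimension at most $d$,
\[
E\Big[\max_{\x\in T}G(\x)\Big]\le e^{B(d)} .
\]
\end{lemma}

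The main theorem needs only the case $T=\Theta$ and $d=m$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:ball} and~\ref{a:lip} hold, and let $\hat M$ be given by \eqref{eq:mle}. If $n\ge m$, then for all $t>0$,
\begin{equation}\label{eq:finite}
\log P\big(L(\hat M,M^*)\ge t\big)\le B(m)-\frac{nt}{5C},
\qquad
E\big[L(\hat M,M^*)\big]\le\frac{5C}{n}B(m).
\end{equation}
In particular, as $N\to\infty$ with $C,K,U,d_E,d_R,\alpha,\gamma$ fixed,
\begin{align}
\log P\big(L(\hat M,M^*)\ge t\big)&\lesssim-\frac{t}{5C}\,n&&\text{for fixed }t>0,\label{eq:fixed}\\
\log P\big(L(\hat M,M^*)\ge t\big)&\lesssim-m\log\frac nm&&\text{for }t=10C\frac mn\log\frac nm,\label{eq:decay}\\
E\big[L(\hat M,M^*)\big]&\lesssim5C\frac mn\log\frac nm .\label{eq:risk}
\end{align}
\end{theorem}

Inequalities \eqref{eq:fixed}--\eqref{eq:risk} are Theorem~1 of \citet{wang2020}, with $5C$ in place of their $10C$ in \eqref{eq:risk}.

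\begin{remark}
For fixed $C$, the passage from \eqref{eq:finite} to \eqref{eq:fixed}--\eqref{eq:risk} needs only $n/m\to\infty$ and $\log(1+\alpha U)=o(\log\frac nm)$. Within these limits, $K,d_E,d_R,\alpha$ and $U$ may grow and $\gamma$ may tend to zero.
\end{remark}

\begin{remark}
The finite-sample risk bound in Lemma~2 of \citet{wang2020} also follows. Its hypothesis $n/m\ge8\sqrt3\alpha U+e$ gives $B(m)\le4m\log\frac nm$. So \eqref{eq:finite} bounds the risk by $20C\frac mn\log\frac nm$, whereas the leading constant in that lemma is at least $36C$.
\end{remark}

\subsection{Extensions}\label{sec:ext}

The next two results recover Theorems~3 and~4 of \citet{wang2020}, again with half the risk constant.

\subsubsection{Regularization}
Here $\cE$ and $\cR$ are centered at the origin, as in that paper. For $\rho_1,\rho_2\ge0$, let
\begin{equation}\label{eq:pmle}
\hat M=M(\hat\x),\qquad\hat\x\in\argmax_{\x\in\Theta}\big\{l(\x)-\rho_1\|\x\|_1-\rho_2\|\x\|^2\big\}.
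\end{equation}

\begin{theorem}\label{thm:pen}
Let Assumptions~\ref{a:ball} and~\ref{a:lip} hold, and let $n\ge m$. The estimator \eqref{eq:pmle} satisfies \eqref{eq:finite} with $B(m)+\frac m2(\rho_1U+\rho_2U^2)$ in place of $B(m)$. In the asymptotic regime of Theorem~\ref{thm:main}, it satisfies \eqref{eq:fixed}--\eqref{eq:risk} whenever $\rho_1+\rho_2=o(\log N)$.
\end{theorem}

\subsubsection{Sparse representations}
Fix $\tau\in(0,1]$, put $m_\tau=\tau m$, and let $\|\x\|_0$ count the nonzero coordinates of $\x$. Let
\begin{equation}\label{eq:sparse}
\hat M=M(\hat\x),\qquad\hat\x\in\argmax_{\x\in\Theta,\ \|\x\|_0\le m_\tau}l(\x).
\end{equation}

\begin{theorem}\label{thm:sparse}
Let Assumptions~\ref{a:ball} and~\ref{a:lip} hold, and let $\|\x^*\|_0\le m_\tau\le n$. The estimator \eqref{eq:sparse} satisfies \eqref{eq:finite} with $B(m_\tau)+m\log2$ in place of $B(m)$. If $n/m\to\infty$ with $\tau,C,U,\alpha$ fixed, it satisfies \eqref{eq:fixed}--\eqref{eq:risk} with $m_\tau$ in place of $m$.
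\end{theorem}

\section{Concluding remarks}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses only that $\cE$ and $\cR$ are compact, convex and of diameter at most $2U$. The logistic link enters only through two facts: log-likelihood ratios are bounded, and log-probabilities are Lipschitz in the score.

We have dealt with upper bounds only. \citet{wang2020} also state a minimax lower bound, under their Assumption~3 that $|\sigma(\phi(\bm u))-\sigma(\phi(\bm v))|\ge\kappa\|\bm u-\bm v\|$ for some $\kappa>0$ throughout a neighborhood in $\cE^2\times\cR$. In the present setting that assumption cannot hold. Such a neighborhood contains a circle, and a continuous real function on a circle takes equal values at some pair of antipodal points. The lower bound therefore calls for a different hypothesis, which we do not pursue. Nothing in this paper depends on it.

\appendix
\section*{Appendix}

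\begin{proof}[Proof of Lemma~\ref{lem:edge}]
The odd function $\tanh$ is concave on $[0,\infty)$, and $\tanh(C/4)\ge\tanh(1/2)>2/5$. Hence $|\tanh(z/4)|\ge\frac{2|z|}{5C}$ for $|z|\le C$. Since $z$, $\tanh(z/4)$ and $e^z-1$ have the same sign,
\[
(e^{z/2}-1)^2=(e^z-1)\tanh\frac z4\ \ge\ \frac2{5C}(ze^z-z)\ \ge\ \frac2{5C}(e^z-1-z),
\]
where the last step is $z\ge1-e^{-z}$. Putting $z=Z$ and taking expectations gives $2-2E[e^{Z/2}]\ge-\frac2{5C}E[Z]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Put $\delta=d/n$ and $\epsilon=\delta/(1+4\alpha U)$, which both lie in $(0,1]$, and let
\[
W(\x)=(1+\delta)^{|\cS|}G(\x).
\]
We show that $W$ has a small mean at each point, and then that it is large near a maximizer of $G$.

Fix $\x$, and let $Z_\lambda=\log\{p_\lambda(Y_\lambda;\x)/p_\lambda(Y_\lambda;\x^*)\}$ and $D_\lambda=D(M^*_\lambda\|M_\lambda(\x))\ge0$. Then $E[e^{Z_\lambda}]=1$, $E[Z_\lambda]=-D_\lambda$ and $|Z_\lambda|\le\log\{\sigma(C)/\sigma(-C)\}=C$. By independence, Lemma~\ref{lem:edge} and $1+u\le e^u$,
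\begin{align*}
E\Big[\prod_{\lambda\in\cS}(1+\delta)e^{Z_\lambda/2}\Big]
&=\prod_{\lambda\in\Lambda}\Big(1-\gamma+\gamma(1+\delta)E[e^{Z_\lambda/2}]\Big)\\
&\le\prod_{\lambda\in\Lambda}\Big(1+\gamma\delta-\frac{\gamma D_\lambda}{5C}\Big)
\le\exp\Big\{n\delta-\frac{nL(\x)}{5C}\Big\}.
\end{align*}
In other words,
\begin{equation}\label{eq:mean}
E[W(\x)]\le e^{d}\qquad\text{for every }\x\in T.
\end{equation}

Now fix the data, let $\bm z$ maximize the continuous function $G$ on $T$, and set
\[
T'=(1-\epsilon)\bm z+\epsilon T .
\]
By convexity, $T'\subseteq T$. The set $\cE^2\times\cR$ has diameter $2\sqrt3U\le4U$, so every $\x\in T'$ satisfies $|\phi(\x_\lambda)-\phi(\bm z_\lambda)|\le4\alpha U\epsilon\le\delta$ for all $\lambda$. Since $\log\sigma$ is $1$-Lipschitz, \eqref{eq:pmf} shows that each $\log p_\lambda(y;\x)$ is within $\delta$ of $\log p_\lambda(y;\bm z)$. Thus $l(\x)\ge l(\bm z)-\delta|\cS|$ and, by \eqref{eq:loss}, $L(\x)\ge L(\bm z)-\delta$. As $1+\delta\ge e^{\delta/2}$ for $\delta\in[0,1]$,
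\begin{equation}\label{eq:near}
W(\x)\ge e^{-n\delta/(5C)}G(\bm z)\ge e^{-d}G(\bm z)\qquad\text{for every }\x\in T'.
\end{equation}

Let $\mu$ be the uniform probability measure on $T$, taken in its affine hull. Then $\mu(T')=\epsilon^{\dim T}\ge\epsilon^d$, so \eqref{eq:near} gives
\[
\max_{\x\in T}G(\x)\le e^d\epsilon^{-d}\int_TW\,d\mu .
\]
The measure $\mu$ does not depend on the data. By \eqref{eq:mean}, the right side therefore has expectation at most $e^{2d}\epsilon^{-d}=e^{B(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $l(\hat\x)\ge l(\x^*)$, Lemma~\ref{lem:max} with $T=\Theta$ and $d=m$ gives
\begin{equation}\label{eq:mgf}
E\Big[\exp\Big\{\frac{nL(\hat\x)}{5C}\Big\}\Big]\le E[G(\hat\x)]\le e^{B(m)} .
\end{equation}
Markov's inequality yields the first part of \eqref{eq:finite}, and Jensen's inequality yields the second. In the asymptotic regime $n/m$ is of order $N$, so $B(m)=(1+o(1))\,m\log\frac nm=o(n)$. Substituting this into \eqref{eq:finite} gives \eqref{eq:fixed}--\eqref{eq:risk}.
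\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
Every coordinate of $\x^*$ is at most $U$ in absolute value, so the penalty at $\x^*$ is at most $\Delta=m(\rho_1U+\rho_2U^2)$. The penalty at $\hat\x$ is nonnegative, so $l(\hat\x)\ge l(\x^*)-\Delta$. The left side of \eqref{eq:mgf} is then at most $e^{\Delta/2}E[G(\hat\x)]\le e^{B(m)+\Delta/2}$. If $\rho_1+\rho_2=o(\log N)$, then $\Delta=o(m\log\frac nm)$. We conclude as for Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The feasible set in \eqref{eq:sparse} is the union of the nonempty intersections of $\Theta$ with coordinate subspaces of dimension at most $m_\tau$. There are at most $2^m$ of these sets, and each is compact and convex. Summing Lemma~\ref{lem:max} over them gives $E[G(\hat\x)]\le2^me^{B(m_\tau)}$. Since $\x^*$ is feasible, the first inequality in \eqref{eq:mgf} still holds. For fixed $\tau$ and $n/m\to\infty$, we have $m\log2=o(m_\tau\log\frac n{m_\tau})$. We conclude as for Theorem~\ref{thm:main}.
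\end{proof}

\end{document}
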